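# Invisible Drift in Bandit Based Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** UCT runs a bandit algorithm at every node, and the payoffs of that bandit drift because the nodes below it never stop exploring. We ask whether the drift can be detected from the payoffs. In finite-horizon MDPs with unique optimal actions and Gaussian reward noise of any positive variance, we show that the law of the entire infinite payoff sequence at each node is equivalent to that of independent optimal returns. Hence every almost sure property of UCB1 on the corresponding stationary bandit holds at that node. For bias terms $t^\beta/\sqrt n$ we determine the critical exponent at which this equivalence breaks down. It equals $1/4$ under deterministic transitions and can be arbitrarily small under random ones.

## 1 Introduction

Suppose that the UCT algorithm of Kocsis and Szepesvári [12] is run forever, and that we write down the payoffs credited to one action at one node. If all later decisions in each episode were optimal, this list would be i.i.d. In fact they are made by copies of UCB1 [2], each of which makes infinitely many mistakes. Kocsis and Szepesvári call the resulting non-stationarity *drift*.

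Analyses of UCT control the drift through conditions on the running averages of the payoffs. The conditions of [12] ask for exponential concentration. The regret of UCB1 concentrates only polynomially [1], which led Shah et al. [15] to weaken the conditions and to replace the bias term $\sqrt{\ln t/n}$ by $t^{1/4}/\sqrt n$.

In this paper we look at the payoff sequence as a whole. *Is there any property of the infinite list that gives away the exploration below it?* One expects so, because UCB1 is a deterministic rule, and anyone who can replay it knows which entries to inspect.

We show that arbitrarily little reward noise removes every such property. The law of the list is *equivalent* to the i.i.d. law, meaning that the two have the same null sets. Moreover, once a long enough initial segment is deleted, the whole infinite remainder is as close as we like to i.i.d. in total variation. The proof shows that the noise hides the time at which each run of exploration begins, and that the runs are too short to reveal themselves.

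This also identifies how much exploration can be hidden. For bias terms $t^\beta/\sqrt n$, each MDP has an explicit critical exponent $\beta_c\in(0,1/4]$. The drift is invisible for $\beta<\beta_c$ and visible for $\beta>\beta_c$. The original bias term is always on the invisible side, and that of Shah et al. never is. Section 2 proves these results, and Section 3 evaluates the exponent and shows that the noise is needed.

## 2 The payoff sequences of UCT

### 2.1 The planning model

We consider a finite MDP with a fixed initial state, in which every episode has $D\ge2$ steps. A *node* is a reachable pair of a state and a depth $d<D$. As in [12], statistics are kept per node, so different paths may share them. We assume that each node has at least two actions, exactly one of which is optimal.

The reward of a transition is a number $R(s,a,s')$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$. The *payoff* $G_d$ at depth $d$ is the sum of the rewards from that depth onwards.

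Each node first tries its actions once, in a fixed order. Afterwards, on its $t$-th visit, it selects the action maximizing $\bar X+f(t)/\sqrt n$. Here $n$ is the number of earlier selections of the action and $\bar X$ is their average payoff. Ties have probability zero. We assume that $f\ge0$ is nondecreasing and unbounded, and that

$$f(t+1)-f(t)=O(f(t)/t),\qquad \frac{\ln f(t)}{\ln t}\to\beta\in[0,1/2). \tag{1}$$

The algorithm of [12] has $f(t)=c\sqrt{\ln (t-1)}$ and $\beta=0$. Any $c>0$ is allowed.

Almost surely, every action at every node is selected infinitely often. Indeed, the averages stay bounded, since each is a bounded term plus an average of i.i.d. noise. Suppose that a node is visited infinitely often but abandons some action. The score of that action has order $f(t)$, while actions selected infinitely often have scores $o(f(t))$, a contradiction. Induction on depth gives the claim.

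For $1\le d\le D$, let $\mathrm{UCT}_d$ run UCT at depths below $d$ and follow the optimal policy from depth $d$ on. Thus $\mathrm{UCT}_D$ is UCT, and under $\mathrm{UCT}_d$ the nodes of depth $d-1$ face stationary bandits. The *record* $\mathcal R_d$ lists, for each of the infinitely many episodes,

$$s_0,a_0,\dots,a_{d-1},s_d\quad\text{and}\quad G_0,\dots,G_{d-1}.$$

We call the drift **invisible** if, for every $d<D$, the laws of $\mathcal R_d$ under UCT and $\mathrm{UCT}_d$ are equivalent. Otherwise it is **visible**.

### 2.2 A bandit seen from its parent

The parent of a node receives the node's payoff with one more noise term added. This leads to the following problem.

There are $K\ge2$ arms, each with its own i.i.d. sequence of samples. A sample of arm $i$ is a pair

$$X=W+\zeta,\qquad Y=X+\xi .$$

Here $W,\zeta,\xi$ are independent, $W$ is bounded with a law depending on $i$, $\zeta\sim N(0,\sigma_1^2)$ with $\sigma_1>0$, and $\xi\sim N(0,\sigma^2)$. The selection rule of Section 2.1 is run on the values $X$. An observer sees only the resulting sequence $Y_1,Y_2,\dots$.

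We write $P_i$ for the law of a sample of arm $i$, $\mathbb E_i$ for expectation under it, and $\mu_i=\mathbb E_iX$. The unique best arm is denoted by $*$. For $i\ne *$ put

$$\Delta_i=\mu_*-\mu_i,\qquad m_i=(\mu_*+\mu_i)/2 .$$

Let $\nu$ be the law of $Y$ under $P_*$, and let $\Lambda_i$ be the density of $Y$ under $P_i$ with respect to $\nu$. We want to compare the law $\mathbf P$ of $(Y_t)_{t\ge1}$ with $\mathbf Q=\nu^{\mathbb N}$.

Let $A_t$ be the arm played in round $t$ and $n_i(t)$ the number of plays of $i$ before that round. The *index* $B_i(t)$ is the average of those plays plus $f(t)/\sqrt{n_i(t)}$. We write $\mathcal F_t$ for the full history of the first $t$ rounds and $\mathcal G_t=\sigma(Y_1,\dots,Y_t)$. Note that $A_t$ is $\mathcal F_{t-1}$-measurable.

Gaussian regression gives

$$X=W+\lambda(Y-W)+\kappa J,\qquad \lambda=\frac{\sigma_1^2}{\sigma_1^2+\sigma^2},\quad \kappa=\sigma\sqrt\lambda, \tag{2}$$

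where $J$ is standard normal and independent of $(W,Y)$. We call $J$ the *residual* of the sample.

### 2.3 The critical exponent

We shall see that a suboptimal arm, once selected, keeps being played roughly as long as its new payoffs average above the midpoint $m_i$. The following function measures how such a run looks to the observer. For $\theta\ge0$ let

$$h_{i,\theta}(y)=\Lambda_i(y)\,\mathbb E_i\big[e^{\theta(X-m_i)}\mid Y=y\big].$$

With norms taken in $L^r(\nu)$, define

$$r_i=\sup\Big\{r\in[1,2]:\ \inf_{\theta\ge0}\|h_{i,\theta}\|_r<1\Big\},\qquad \beta_i=\frac12\Big(1-\frac1{r_i}\Big). \tag{3}$$

The *critical exponent of the bandit* is $\min_{i\ne*}\beta_i$.

Under every arm, $Y$ is a bounded variable plus a Gaussian of the same variance. Together with (2), this shows that $|\ln\Lambda_i(y)|$ and $|\ln h_{i,\theta}(y)|$ are $O(1+|y|)$, locally uniformly in $\theta$. Thus the integrals below are finite and smooth in their parameters.

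Since $\mu_i<m_i$, we have $\|h_{i,\theta}\|_1=\mathbb E_ie^{\theta(X-m_i)}<1$ for small $\theta>0$. By continuity $r_i>1$, and therefore

$$0<\beta_i\le1/4 .$$

A node of depth $d\ge1$ defines such a bandit, with $\sigma_1^2=(D-d)\sigma^2$. Its samples $X$ are the payoffs of an action followed by optimal play. The *critical exponent $\beta_c$ of the MDP* is the least critical exponent of these nodes. It is positive and does not depend on $f$.

### 2.4 Analysis

Theorems 1–3 describe when the bandit of Section 2.2 explores. Theorems 4 and 5 decide whether the observer can tell. The result for UCT then follows by removing one layer at a time. In almost sure statements, implied constants may depend on the sample path.

Part (a) of the first result is a standard strong law (see, e.g., [7]).

**Theorem 1.** *The following hold almost surely.*

*(a) $n_*(t)\sim t$, and $n_i(t)\sim f(t)^2/\Delta_i^2$ for $i\neq *$. All indices tend to $\mu_*$.*

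*(b) From round $t$ to round $t+1$, the index of an arm that is not played does not decrease, and it rises by $O(1/t)$. The index of the best arm changes by $O(\sqrt{\ln t}/t)$.*

*(c) If $i\ne*$ is played in rounds $u,\dots,u+l-1$ and $k=n_i(u)$, then*

$$(k+l)\big(B_i(u+l)-B_i(u)\big)=\sum_{t=u}^{u+l-1}(X_t-m_i)+l\cdot o(1), \tag{4}$$

*where the $o(1)$ term tends to zero as $u\to\infty$, uniformly in $l$.*

*Proof.* All arms are played infinitely often, so their averages converge. When $i\ne*$ is played in round $t$, we have $f(t)/\sqrt{n_i(t)}\ge\Delta_i-o(1)$. Hence $n_i(t)\le(1+o(1))f(t)^2/\Delta_i^2=o(t)$. It follows that $n_*(t)\sim t$ and $B_*(t)\to\mu_*$.

The last round $u\le t$ with $A_u=*$ satisfies $u\sim t$, so $f(u)\sim f(t)$ by (1). In that round $f(u)/\sqrt{n_i(u)}\le\Delta_i+o(1)$. This gives the matching lower bound and proves (a).

Part (b) follows from (1), (a) and $\max_{u\le t}|X_u|=O(\sqrt{\ln t})$.

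For (c), suppose that $A_t=i$ and put $n=n_i(t)$. By (1) and (a),

$$(n+1)B_i(t+1)-nB_i(t)=X_t+f(t+1)\sqrt{n+1}-f(t)\sqrt n=X_t+\Delta_i/2+o(1).$$

Sum over the $l$ rounds and subtract $lB_i(u)=l(\mu_*+o(1))$. ∎

Exploration can only begin when two indices nearly tie. Put $\delta_t=(\ln t)^2/t$. For $i\ne*$ and $t>K$, let $C_{i,t}$ be the event that

- $|B_i(t)-B_*(t)|\le\delta_t$,
- $n_i(t)\le2f(t)^2/\Delta_i^2$, and
- the last sample of arm $i$ before round $t$ has a residual of absolute value at most $\ln t$.

**Theorem 2 (Near Ties Are Unpredictable).** *There are deterministic numbers $q_t=t^{2\beta-1+o(1)}$ such that, for suboptimal arms $i$ and $j\ne i$,*

$$\mathbb P(C_{i,t}\mid\mathcal G_{t-1})\le q_t,\qquad \mathbb P(C_{i,t}\cap C_{j,t})\le q_t^2 .$$

*Proof.* Fix the sequence $A_1,\dots,A_{t-1}$, and let $u$ be the last of these rounds in which $i$ is played. Given this sequence, the triples $(W,Y,J)$ of these rounds follow their product law, conditioned on the rule making the specified choices.

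Condition further on every coordinate except $J_u$. The choices up to round $u$ do not involve $J_u$. In rounds $u+1,\dots,t-1$, only the index of $i$ depends on $J_u$. It is increasing in $J_u$, and $i$ is not selected. So $J_u$ is a standard normal variable conditioned on $J_u<b$, for some $b\le\infty$ determined by the conditioning. By the usual bound on the Gaussian tail, its density is at most $1+\max(0,-b)$.

If $b<-\ln t$, then $C_{i,t}$ is impossible. Otherwise the density is at most $1+\ln t$. By (2), $B_i(t)-B_*(t)$ is affine in $J_u$ with slope $\kappa/n_i(t)$. The conditional probability of $C_{i,t}$ is therefore at most

$$q_t=\frac{4(1+\ln t)\,\delta_tf(t)^2}{\kappa\min_{j\ne*}\Delta_j^2}.$$

The conditioning determines both $Y_1,\dots,Y_{t-1}$ and $C_{j,t}$, so both claims follow. ∎

A *run* is a maximal interval of rounds in which the best arm is not played.

**Theorem 3 (Structure of Runs).** *Let $\beta<1/4$ and $0<\epsilon<\min_{i\ne*}\Delta_i/2$. Almost surely, every sufficiently late run has the following properties. If it starts in round $u$ with arm $i$, then $C_{i,u}$ holds, the run uses no other arm, and*

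$$\sum_{t=u}^{u+l-1}(X_t-m_i+\epsilon)\ge0\quad\text{whenever round }u+l\text{ belongs to the run.} \tag{5}$$

*Proof.* The conditions on counts and residuals in the events $C_{j,u}$ hold for all large $u$. The best arm had the largest index in round $u-1$. By Theorem 1(b),

$$B_j(u)-B_*(u)\le O(\sqrt{\ln u}/u)\quad\text{for all }j. \tag{6}$$

Since also $B_i(u)\ge B_*(u)$, the event $C_{i,u}$ holds.

Suppose that $i$ is played in rounds $u,\dots,u+l$, where $l\ge1$. Then

$$B_i(u+l)\ge B_*(u+l)\ge B_*(u)\ge B_i(u)-\delta_u .$$

With $k=n_i(u)$ we have $(k+l)\delta_u\le l(k+1)\delta_u=l\cdot o(1)$. Thus (4) gives the inequality in (5).

Since $m_i-\epsilon>\mu_i$, the $l$ samples of arm $i$ following its $k$-th sample satisfy this inequality with probability at most $e^{-c'l}$, for some $c'>0$. By the Borel–Cantelli lemma, $l=O(\ln k)=O(\ln u)$.

Finally, suppose that the initial stretch of plays of $i$ is followed directly by another suboptimal arm $j$. At that moment $B_j\ge B_*$. By Theorem 1(b), the difference $B_j-B_*$ has moved by $O(\ln u/u)$ since round $u$. Together with (6), this implies $C_{j,u}$. But $\sum q_t^2<\infty$, so $C_{i,u}\cap C_{j,u}$ occurs only finitely often. ∎

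**Theorem 4 (Equivalence).** *If $\beta<\beta_i$ for all $i\ne*$, then $\mathbf P$ and $\mathbf Q$ are equivalent.*

*Proof.* Choose $r$ with $1/(1-2\beta)<r<\min_{i\neq *} r_i$. Then $1<r<2$ and $\sum q_t^r<\infty$. Since $L^r$ norms increase with $r$, there are $\theta_i\ge0$ such that $h_i=h_{i,\theta_i}$ satisfies $\|h_i\|_r<1$. Choose $\epsilon\in(0,1)$ as in Theorem 3, so small that

$$\rho=\max_{i\neq *}\frac{e^{\theta_i\epsilon}\|h_i\|_r}{1-\epsilon}<1 .$$

The conditional $\nu$-density of $Y_t$ given $\mathcal G_{t-1}$ is

$$g_t(y)=\sum_j\mathbb P(A_t=j\mid\mathcal G_{t-1})\Lambda_j(y).$$

The likelihood ratio of the first $t$ observations is $L_t=\prod_{u\le t}g_u(Y_u)$. We use the standard fact that $\mathbf P\ll\mathbf Q$ if $\sup_tL_t<\infty$ almost surely under $\mathbf P$ [6, Section 4.3].

*Step 1: the observer cannot locate the runs.* Fix a large $T$. For $i\ne*$ put $U_{i,T-1}=0$ and

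$$U_{i,t}=\mathbb I(A_t=i)\Big(\mathbb I(C_{i,t})+U_{i,t-1}\,e^{\theta_i(X_{t-1}-m_i+\epsilon)}\Big),\qquad t\ge T .$$

This variable is $\mathcal F_{t-1}$-measurable. Let $E_t\in\mathcal F_{t-1}$ be the event that $U_{A_u,u}\ge1$ in every round $u\in[T,t]$ with $A_u\ne*$. Let $E=\bigcap_tE_t$.

The event $E$ holds if $A_{T-1}=*$ and all later runs have the properties in Theorem 3. By Theorem 1(a), the Cesàro means of $\mathbb P(A_t=*)$ tend to one. Hence $\mathbb P(E)\to1$ along some sequence of values $T\to\infty$.

Put $v_{i,t}=\mathbb E[U_{i,t}\mid\mathcal G_{t-1}]$. Since $U_{i,t}$ vanishes unless $A_t=i$, Bayes' formula gives

$$\mathbb E\big[U_{i,t}e^{\theta_i(X_t-m_i)}\mid\mathcal G_t\big]=v_{i,t}\frac{h_i(Y_t)}{g_t(Y_t)} .$$

By Theorem 2, $v_{i,T}\le q_T$ and

$$v_{i,t+1}\le q_{t+1}+v_{i,t}\,e^{\theta_i\epsilon}\frac{h_i(Y_t)}{g_t(Y_t)} . \tag{7}$$

Let $\tau$ be the first $t\ge T$ with $\mathbb P(A_t\ne*\mid\mathcal G_{t-1})>\epsilon$. The event $\{\tau>t\}$ belongs to $\mathcal G_{t-1}$. On it $g_t\ge1-\epsilon$, so

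$$\mathbb E\Big[\Big(e^{\theta_i\epsilon}\frac{h_i(Y_t)}{g_t(Y_t)}\Big)^r\,\Big|\,\mathcal G_{t-1}\Big]=e^{r\theta_i\epsilon}\int h_i^r\,g_t^{1-r}\,d\nu\le\rho^r .$$

Set $x_t=\mathbb E[v_{i,t}^r\,\mathbb I(\tau\ge t)]^{1/r}$. Minkowski's inequality and (7) give $x_{t+1}\le q_{t+1}+\rho x_t$. Consequently

$$\sum_{t\ge T}\mathbb E\big[v_{i,t}^r\,\mathbb I(\tau\ge t)\big]\le(1-\rho)^{-r}\sum_{t\ge T}q_t^r . \tag{8}$$

We also have $\mathbb P(A_t\ne*\mid\mathcal G_{t-1})\le\sum_iv_{i,t}+\mathbb P(E^c\mid\mathcal G_{t-1})$. At time $\tau$, one of these two terms exceeds $\epsilon/2$. Apply Markov's inequality and (8) to the first, and Doob's maximal inequality to the second. With a constant $C$ independent of $T$, we obtain

$$\mathbb P(\tau<\infty)\le C\sum_{t\ge T}q_t^r+\frac2\epsilon\,\mathbb P(E^c).$$

Thus $E'=E\cap\{\tau=\infty\}$ has probability arbitrarily close to one for a suitable $T$. By (8) and $r<2$, we have $\sum_tv_{i,t}^2<\infty$ almost surely on $E'$.

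*Step 2: the likelihood ratio is bounded on $E'$.* The observer does not know whether $E_t$ holds, so we track its posterior probability. Put

$$\pi_t=\mathbb P(E_t\mid\mathcal G_{t-1}),\qquad p_{i,t}=\frac{\mathbb P(E_t,\,A_t=i\mid\mathcal G_{t-1})}{\pi_t},\qquad p_t=\sum_{i\ne*}p_{i,t},$$

with $0/0=0$. Almost surely on $E$, the martingale $\mathbb P(E\mid\mathcal G_{t-1})$ is positive and has a positive limit. It is at most $\pi_t$, so $\inf_t\pi_t>0$ on $E$. Since $\pi_tp_{i,t}\le v_{i,t}$, it follows that $\sum_tp_t^2<\infty$ on $E'$.

Let $z_t(y)=\sum_{i\ne*}p_{i,t}(\Lambda_i(y)-1)$. Given $\mathcal G_{t-1}$ and the event $E_t$, the variable $Y_t$ has $\nu$-density $1+z_t$. Therefore

$$\pi_{t+1}\le\mathbb P(E_t\mid\mathcal G_t)=\pi_t\,\frac{1+z_t(Y_t)}{g_t(Y_t)},$$

and so

$$\pi_{t+1}L_t\le\pi_tL_{t-1}\,e^{z_t(Y_t)} . \tag{9}$$

Consider the variables $\mathbb I(E_t)z_t(Y_t)$ with respect to the filtration $\mathcal G^+_{t-1}=\mathcal G_{t-1}\vee\sigma(E_T,\dots,E_t)$. Since $\int z_t\,d\nu=0$, their conditional first and second moments on $E_t$ are

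$$\int z_t^2\,d\nu\qquad\text{and}\qquad\int z_t^2(1+z_t)\,d\nu .$$

Both are at most a constant times $p_t^2$, because $\Lambda_i\in L^3(\nu)$. A martingale converges on the event that its conditional variances are summable. Hence $\sum_tz_t(Y_t)$ converges almost surely on $E'$.

By (9) and $\inf_t\pi_t>0$, the sequence $L_t$ is bounded on $E'$. As $\mathbb P(E')$ can be made arbitrarily close to one, $\mathbf P\ll\mathbf Q$.

*Step 3: the reverse direction.* Let $L=d\mathbf P/d\mathbf Q$. The selection rule never uses the variables $\xi_t$. So, given all the $X_t$ and all $Y_t$ with $t>n$, the vector $(Y_1,\dots,Y_n)$ has a strictly positive Gaussian density. Hence $\mathbf P$ is equivalent to the product of $\nu^n$ with the law of $(Y_t)_{t>n}$.

It follows that, up to a $\mathbf Q$-null set, the event $\{L>0\}$ does not depend on the first $n$ coordinates. This holds for every $n$, and the event has positive $\mathbf Q$-probability. By Kolmogorov's zero–one law, $\mathbf Q(L>0)=1$. ∎

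With more exploration the observer has two ways to succeed. The total loss may become too large, or individual runs may become too long.

**Theorem 5 (Singularity).** *If $\liminf f(t)t^{-1/4}>0$, or if $\beta>\beta_i$ for some $i\ne*$, then $\mathbf P$ and $\mathbf Q$ are mutually singular.*

*Proof.* In the first case, consider $S_n=\sum_{t\le n}(Y_t-\mu_*)/\sqrt t$. By martingale convergence and Kronecker's lemma, $S_n=o(\ln n)$ almost surely under $\mathbf Q$. For the bandit, the same argument gives

$$S_n=-\sum_{t\le n}(\mu_*-\mu_{A_t})/\sqrt t+o(\ln n).$$

By Theorem 1(a), the total loss up to round $t$ is eventually at least a positive multiple of $\sqrt t$. Summation by parts yields $\limsup S_n/\ln n<0$, which separates the two laws.

In the second case we may assume $\beta_i<1/4$, since otherwise the first case applies. Choose $r\in(r_i,2]$ with $1-1/r<2\beta$, and put $\varphi(\theta)=\int h_{i,\theta}^r\,d\nu$. By (3), $\varphi\ge1$ on $[0,\infty)$. The function $\varphi$ is strictly convex and tends to infinity. Its minimizer $\theta_0\ge0$ satisfies $\varphi'(\theta_0)\ge0$ and $\theta_0\varphi'(\theta_0)=0$.

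Define a probability law $\tilde P$ for a sample by

$$\frac{d\tilde P}{dP_i}=\frac{e^{\theta(X-m_i)}\,h_{i,\theta}(Y)^{r-1}}{\varphi(\theta)} .$$

Under $\tilde P$, the variable $Y$ has $\nu$-density $\psi=h_{i,\theta}^r/\varphi(\theta)$, and $\tilde{\mathbb E}[X-m_i]=\varphi'(\theta)/(r\varphi(\theta))$. Let $H_1=\tilde{\mathbb E}\ln\psi(Y)$ and $H_2=\tilde{\mathbb E}\ln(d\tilde P/dP_i)$. Substitution gives

$$H_2=\theta\,\tilde{\mathbb E}[X-m_i]+(1-1/r)H_1-\tfrac1r\ln\varphi(\theta).$$

At $\theta_0$ we have $\tilde{\mathbb E}X\ge m_i>\mu_i$, so the relative entropy $H_2$ is positive. Also $H_2\le(1-1/r)H_1$, and hence $0<H_2<2\beta H_1$. Take $\theta$ slightly larger than $\theta_0$. These strict inequalities persist, and now $\tilde{\mathbb E}X>m_i$. We can then choose $\gamma,\epsilon>0$ such that

$$\gamma(H_2+\epsilon)<1,\qquad 2\beta\gamma(H_1-\epsilon)>1+2\epsilon,\qquad \tilde{\mathbb E}X>m_i+\epsilon .$$

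Consider the block of $l_k=\lceil\gamma\ln k\rceil$ samples of arm $i$ following its $k$-th sample. Call it *conspicuous* if all its partial sums of $X-m_i-\epsilon$ are nonnegative and its sum of $\ln\psi(Y)$ is at least $l_k(H_1-\epsilon)$.

A random walk with positive mean stays nonnegative forever with positive probability. Combine this with the law of large numbers under $\tilde P$. For large $k$, with $\tilde P$-probability bounded away from zero, the block is conspicuous and has likelihood ratio at most $e^{l_k(H_2+\epsilon)}$ against $P_i$.

Its probability of being conspicuous under $P_i$ is therefore at least a constant times $k^{-\gamma(H_2+\epsilon)}$. Consecutive disjoint blocks start at positions $k_j=O(j\ln j)$, so these probabilities have a divergent sum. By independence, infinitely many blocks are conspicuous.

Suppose that a late conspicuous block starts in round $u$, when $i$ has the largest index. After $l\le l_k$ consecutive plays, (4) shows that this index has risen by at least $\epsilon l/(4k)$. The other indices have risen by $O(l/u)=o(l/k)$. By induction on $l$, the whole block is played without interruption. Since $\ln k\sim2\beta\ln u$, almost surely

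$$\sup_{l\ge1}\ \prod_{t=u}^{u+l-1}\psi(Y_t)\ge u^{1+\epsilon}\quad\text{for infinitely many }u. \tag{10}$$

Under $\mathbf Q$, for each $u$ these products form a nonnegative martingale of mean one. The inequality in (10) then has probability at most $u^{-1-\epsilon}$. By the Borel–Cantelli lemma, (10) has $\mathbf Q$-probability zero. ∎

We can now prove the main result.

**Theorem 6.** *Consider an MDP and a bias term as in Section 2.1.*

*(a) If $\beta<\beta_c$, the drift is invisible. In particular, the drift of the original UCT algorithm is invisible for every exploration constant and every $\sigma>0$.*

*(b) If $\beta>\beta_c$, or if $\liminf f(t)t^{-1/4}>0$, the drift is visible.*

*Proof.* Fix $1\le d<D$. We compare the laws of $\mathcal R_d$ under $\mathrm{UCT}_{d+1}$ and $\mathrm{UCT}_d$.

Give each node $x$ of depth $d$ its own source of randomness. On each visit, this source supplies the noise of the transition entering $x$ and the rest of the episode. Let $Y^x_t$ be that noise plus the payoff at $x$, on the $t$-th visit.

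The sequences $Y^x$ are independent, and they do not depend on when or from which parent the nodes are visited. Under $\mathrm{UCT}_{d+1}$, each has the law $\mathbf P$ of the bandit at $x$. Under $\mathrm{UCT}_d$, it has the corresponding law $\mathbf Q$.

Let $\omega$ be the remaining, independent randomness, which drives the first $d$ transitions and the first $d-1$ reward noises of every episode. In an episode making the $t$-th visit to $x$,

$$G_{d-1}=R(s_{d-1},a_{d-1},s_d)+Y_t^x . \tag{11}$$

By induction over episodes, $\mathcal R_d$ is the same measurable function of $\omega$ and the sequences $Y^x$ under both algorithms.

If $\beta<\beta_c$, Theorem 4 applies at every $x$. Finite products and measurable images preserve equivalence, so the two laws of $\mathcal R_d$ are equivalent. Since $\mathcal R_d$ is a function of $\mathcal R_{d+1}$, downward induction on $d$, starting from $\mathrm{UCT}_D=\mathrm{UCT}$, proves (a).

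For (b), take a node $x$ of some depth $d\ge1$ to which Theorem 5 applies. It is visited infinitely often, so (11) recovers $Y^x$ from $\mathcal R_d$. The laws of $\mathcal R_d$ under $\mathrm{UCT}_{d+1}$ and $\mathrm{UCT}_d$ are therefore singular. If the drift were invisible, both would be equivalent to its law under UCT, a contradiction. ∎

The same proof covers turn-based zero-sum games. At a minimizing node, one changes the signs of $X$ and $Y$.

**Corollary 7.** *Let $\beta<\beta_c$. Fix any node, and consider the stationary bandit obtained by playing optimally below it.*

*(a) A statement about the node's payoffs and selections holds almost surely under UCT if and only if it holds almost surely for this bandit.*

*(b) Let $X_1,X_2,\dots$ be the payoffs that UCT credits to an action $a$ of the node, and let $\eta$ be the law of that arm in the bandit. The total variation distance between the law of $(X_n)_{n>N}$ and $\eta^{\mathbb N}$ tends to zero as $N\to\infty$.*

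*(c) Let $Q^*$ and $v$ be the mean and variance of $\eta$. At the $t$-th visit to the node, let $Q_t$ be UCT's estimate for $a$ and $n_a(t)$ its count. Then $\sqrt{n_a(t)}\,(Q_t-Q^*)$ converges in law to $N(0,v)$.*

*Proof.* For a node of depth $d$, part (a) follows from the equivalence for $\mathcal R_{d+1}$, which is trivial if $d=D-1$.

For (b), let $L$ be the density of the law of $(X_n)$ with respect to $\eta^{\mathbb N}$. The density of $(X_n)_{n>N}$ is the conditional expectation of $L$ given those coordinates. It tends to one in $L^1$, by reverse martingale convergence and the zero–one law.

For (c), part (a) and Theorem 1 show that $n_a(t)$ is almost surely asymptotic to a deterministic sequence tending to infinity. By (b), we can couple $(X_n)$ with an i.i.d. sequence so that they agree after position $N$ with probability arbitrarily close to one. The first $N$ terms do not affect the limit. Anscombe's central limit theorem for randomly indexed sums finishes the proof. ∎

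## 3 Examples

### 3.1 Deterministic transitions

If the transitions are deterministic, arm $i$ has $X\sim N(\mu_i,\sigma_1^2)$. For $\theta=\Delta_i/\sigma_1^2$, the function $e^{\theta(x-m_i)}$ is exactly the likelihood ratio of the best arm against arm $i$. Hence $h_{i,\theta}\equiv1$. At this value of $\theta$,

$$\frac{d}{d\theta}\int h_{i,\theta}^2\,d\nu=2(\mu_*-m_i)=\Delta_i>0 .$$

A slightly smaller $\theta$ gives $\|h_{i,\theta}\|_2<1$, so $\beta_c=1/4$.

Thus, for $f(t)=ct^\beta$ with $0<\beta<1/2$, *the drift is invisible if and only if $\beta<1/4$*. The horizon, the gaps and the noise level play no role. The bias term $t^{1/4}/\sqrt n$ of [15] lies exactly at the transition.

### 3.2 Random transitions

Consider a node of depth $D-1$ with two actions. Before noise, the first pays $1/2$. The second, arm $i$, pays $1$ with probability $1/4$ and $0$ otherwise, so $m_i=3/8$.

Let $S=(3/4,\infty)$. For every $r>1$ and $\theta\ge0$, Hölder's inequality gives

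$$\|h_{i,\theta}\|_r\ \ge\ \frac{\int_Sh_{i,\theta}\,d\nu}{\nu(S)^{1-1/r}}\ \ge\ \frac{P_i(X\ge3/8,\ Y>3/4)}{\nu(S)^{1-1/r}} .$$

As $\sigma\to0$, the last numerator tends to $1/4$ and $\nu(S)$ tends to zero. Hence $\beta_c\to0$. A bias term satisfying (1) therefore makes the drift invisible in *all* the MDPs of Section 2.1 if and only if $\beta=0$.

### 3.3 Removing the noise

Both noise terms in Section 2.2 matter. If $\xi=0$, the observer can compute $A_t$ from the earlier observations. If $X$ is constant for each arm, the sequence $A_t$ is deterministic.

In either case, a known rule selects the infinitely many rounds in which a suboptimal arm $i$ is played, and the observations in these rounds average to $\mu_i$. Applied to an i.i.d. sequence with law $\nu$, the same rule either selects finitely many terms or selects terms averaging to $\mu_*$. So $\mathbf P$ and $\mathbf Q$ are singular, even for the logarithmic bias term. Logarithmic regret alone does not make the drift invisible.

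## 4 Related research

Earlier work on drift concerns averages. Shah et al. [15] prove polynomial concentration for polynomial bias terms, and Tran et al. [16] prove concentration results for a variant with shared nodes and power mean backups.

Dong et al. [4] state almost sure convergence of the estimates for the logarithmic bias term, under weaker assumptions on the rewards. Their induction applies the convergence of a state's average payoff to the subsequence of visits from one parent. This step needs justification when nodes are shared, and we do not use it.

Strong laws and normal limits for stationary UCB are due to, among others, Fan and Glynn [7] and Khamaru and Zhang [11]. We know of no earlier equivalence theorem for the payoff sequence of UCB1 or UCT.

The closest work in method is on random coin tossing. Harris and Keane [8] asked when a sequence of fair tosses can be distinguished from one in which a biased coin is used at hidden renewal times. Levin, Pemantle and Peres [13] showed that long runs can reveal the biased coin even when the renewal probabilities are square summable. The two tests in Theorem 5 follow these ideas, and a similar pair of regimes occurs in the detection of sparse mixtures [5]. Step 2 of Theorem 4 adapts the square summability criteria of Kakutani [10] and of Kabanov, Liptser and Shiryaev [9].

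In coin tossing, the hidden times are generated independently of the outcomes. In a bandit they are a function of the payoffs being observed. Theorems 2 and 3 and the recursion (7) deal with this feedback.

## 5 Conclusions

Under Gaussian reward noise of any size, and with unique optimal actions, each node of UCT faces a stationary bandit up to an equivalent change of measure. This remains true for polynomial bias terms below the exponent determined by (3), and fails above it.

The results are asymptotic. They give no useful bound on the initial transient, which can be extremely long for UCT [3, 14]. The case $\beta=\beta_c<1/4$ remains open, as do extensions to discrete reward noise and to nodes with several optimal actions.
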